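# Nearly-Linear-Time Algorithms for Hypergraph PageRank and Hypergraph Laplacian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusing labels over a hypergraph requires solving a non-linear Laplacian system. Ameranis, DePavia, Orecchia and Tani reach relative error $\epsilon$ in a number of iterations proportional to $\epsilon^{-2}$ and to either a condition number or the rank of the hypergraph. Yoshida recently gave an almost-linear-time algorithm for the standard $\ell_\infty$ potential. We give a randomized algorithm that runs in nearly-linear time, with no condition number, on a much larger family of potentials. For a hypergraph of size $P$ and arbitrary rank, it takes time $\tilde O(P)$ for the standard potential, $\tilde O(P/\sqrt\epsilon)$ for vertex-weighted $\ell_\infty$ potentials, and $\tilde O(P/\epsilon)$ for cardinality-based submodular potentials. At bounded rank, it takes time $\tilde O(P/\sqrt\epsilon)$ for every submodular potential, directed or undirected.

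## 1. Introduction

Semi-supervised learning on a network looks for a predictor that fits the observed labels and varies little between related points. On a graph, this predictor solves a Laplacian system, as does the personalized PageRank vector. Such systems can be solved in nearly-linear time, however poorly connected the graph is (Spielman and Teng, 2004). This paper proves guarantees of the same kind for hypergraphs.

**From Graphs to Hypergraphs.** Let $G=(V,H,w)$ be a weighted hypergraph of size $P=\sum_{h\in H}|h|$. Ameranis et al. (2024) measure the variation of $x\in\mathbb R^V$ by a potential

$$\mathcal U(x)=\frac12\sum_{h\in H}w_h\min_{u\in\mathbb R}\mathcal Q_h(x_h-u\mathbf 1),$$

where each $\mathcal Q_h$ is convex and 2-positively homogeneous. The standard potential $\mathcal U_\infty$ uses the squared $\ell_\infty$ norm. Their Gaussian-kernel potential for manifold learning is *vertex-weighted*: it uses $\|W_h\,\cdot\,\|_\infty^2$ for a positive diagonal matrix $W_h$. A *submodular* potential uses the squared Lovász extension of a submodular cut function.

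**The Problem: Hypergraph Laplacian Systems.** Given $\lambda\ge0$, a positive diagonal matrix $M$ and a vector $s\neq0$, consider

$$\mathrm{OPT}=\min_x\ \mathcal U(x)+\tfrac\lambda2\|x\|_M^2-\langle s,x\rangle .\tag{1}$$

We assume that OPT is finite. An *$\epsilon$-approximate solution* has value at most $\mathrm{OPT}+\epsilon|\mathrm{OPT}|$. When $M$ is the degree matrix, this is the hypergraph PageRank problem.

**Previous Work.** Theorem 3.1 of Ameranis et al. (2024) solves the PageRank problem with $O\big((1+\lambda)/((\lambda_G+\lambda)\epsilon^2)\big)$ subgradient steps, where $\lambda_G$ is the Poincaré constant. Their Theorem 3.2 handles $\mathcal U_\infty$ with $O(\max_h|h|/\epsilon^2)$ graph Laplacian solves. They ask for nearly-linear time with large hyperedges, and for an $\epsilon^{-1}$ rate.

Yoshida (2026) solves (1) for $\mathcal U_\infty$ to high accuracy in time $P^{1+o(1)}$. He writes the dual as a flow problem with separable costs and applies the algorithm of Chen et al. (2022). This reduction does not cover vertex weights or general cut functions. The high-accuracy algorithms for submodular potentials of Li et al. (2020) and Fujii et al. (2021) take superlinear polynomial time.

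Three results on neighboring problems are also relevant. Axiotis et al. (2021) reduce sums of *unsquared* Lovász extensions to maximum flow. Chen, Graur and Sidford (2025) approximate directed multicommodity flows in almost-linear time per commodity. Wice (2026) computes minimum-cost flows in nearly-linear time.

**Our contributions.** Theorem 3.1 below removes the condition number and the rank factor for a broad family of potentials. It also lowers the accuracy dependence from $\epsilon^{-2}$ to $\epsilon^{-1}$, $\epsilon^{-1/2}$ or $\mathrm{polylog}(1/\epsilon)$, depending on the potential. For this family, it answers both questions above.

The closest technique is that of Wice (2026). From it we take the use of static congestion-approximator cuts as coordinates, and accelerated coordinate descent on them with changing sampling weights. Our Algorithm 1 is a simplified variant of his method. Its other antecedents are linear coupling (Allen-Zhu and Orecchia, 2017) and the coordinate method of Sidford and Tian (2018). Measuring distance to the optimum by relative slacks in $\ell_1$ comes from Chen et al. (2022).

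The bound for $\mathcal U_\infty$ alone may also be obtainable by combining the work of Wice and Yoshida. The main advance concerns potentials that couple many differences $x_u-x_v$. For these we develop a solver that allows dense constraints, a centering procedure that needs only coarse solves, and local representations that give the $\epsilon^{-1/2}$ rate.

We do not cover arbitrary $\mathcal Q_h$ given by a subgradient oracle. That class contains $\langle a_h,x_h\rangle^2$ for every $a_h\perp\mathbf 1$. A condition-free bound for the whole class would therefore solve general sparse least squares in nearly-linear time.

**Paper organization.** Section 2 defines the potentials, Section 3 states the main results, and Section 4 presents the underlying optimization method. Section A collects the cited facts, and Section B contains the proofs.

## 2. Structured Hypergraph Potentials

We enlarge $V$ by auxiliary variables and a ground vertex $0$ with $x_0=0$, and extend $s$ by zeros. A *hinge* is a function $c(x_u-x_v)_+$ with $c>0$. A *cut function* $\delta$ is a non-negative submodular function that vanishes on the empty set and on the full set. Its Lovász extension is $\bar\delta$. Fix a constant $k\ge2$.

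**Definition 2.1.** A *structured potential* is a function $F(x)=\frac12\sum_hN_h(x)^2$ in which each $N_h$ has one of the following types.

- **(H)** A single hinge.
- **(S)** A sum $\sum_e\bar\delta_e$ of any number of Lovász extensions of cut functions, each on at most $k$ variables.
- **(M)** A maximum of any number of hinges.
- **(C)** The output of a circuit of polylogarithmic depth. Each input gate is $(x_u-x_v)_+$. Each other gate is a maximum of positive linear combinations of earlier gates. Every gate feeds the output.

The *size* $m$ counts variables, summands, hinges, gates and circuit coefficients. We write $m_h$ for the share of $N_h$, excluding variables. One hyperedge may contribute several functions $N_h$.

All non-zero coefficients, cut values and entries of $s$ have magnitude in $[1/U,U]$. The notation $\tilde O$ hides powers of $\log(mU/\epsilon)$. Running times count operations on real numbers, including elementary functions and random sampling. A positive number is *moderate* if the absolute value of its logarithm is $\tilde O(1)$.

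**Lemma 2.2.** *In each case below, one can construct a structured potential whose minimum over the auxiliary variables lies between $(1+\epsilon)^{-1}$ and $1$ times $\mathcal U+\frac\lambda2\|\cdot\|_M^2$.*

1. *For $\mathcal U_\infty$, and for directed hyperedges $(\max_{i\in h^+}x_i-\min_{j\in h^-}x_j)_+^2$: type H and size $O(P)$.*
2. *For vertex-weighted $\ell_\infty$ potentials: types H, M and size $O(P)$.*
3. *For submodular potentials in which each cut function has rank at most $k$ or is given by a directed graph gadget of size $O(|h|)$: types H, S and size $O(P)$.*
4. *For submodular potentials with $\delta_h(S)=\varphi_h(|S|)$ and $\varphi_h$ concave: types H, S and size $\tilde O(P/\sqrt\epsilon)$.*

Type C covers further examples, such as $\mathcal Q_h(x)=\|A_h|x|\|_\infty^2$ for any explicit non-negative matrix $A_h$.

## 3. Hypergraph Laplacian Systems

**Theorem 3.1.** *Let $F$ be a structured potential of size $m$, let $\mathrm{OPT}=\inf_x F(x)-\langle s,x\rangle$ be finite, and let $\epsilon\in(0,1)$. A randomized algorithm finds an $\epsilon$-approximate solution with high probability in time $\tilde O(m\epsilon^{-\alpha})$, where*

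- *$\alpha=0$ if only type H occurs;*
- *$\alpha=1/2$ if only types H, S and M occur;*
- *$\alpha=1$ in general.*

**Corollary 3.2.** *Problem (1) can be solved to relative error $\epsilon$, with high probability, in the following times.*

| Potential | Rank | Time |
|---|---|---|
| $\mathcal U_\infty$, undirected or directed | any | $\tilde O(P)$ |
| Vertex-weighted $\ell_\infty$ | any | $\tilde O(P/\sqrt\epsilon)$ |
| Submodular, with linear-size gadgets | any | $\tilde O(P/\sqrt\epsilon)$ |
| Arbitrary submodular | bounded | $\tilde O(P/\sqrt\epsilon)$ |
| Cardinality-based submodular | any | $\tilde O(P/\epsilon)$ |

These bounds include the case $\lambda=0$. A positive $\lambda$ enters only through $\log U$.

### 3.1. Outline of the Proof of Theorem 3.1

Lemma B.1 provides a minimizer $x^*$ and a known moderate bound $Z\ge\|x^*\|_\infty$. We lift the problem to variables $y=(x,t)$, with affine *slacks* $\sigma_1,\dots,\sigma_n$, where $n=\Theta(m)$, and linear forms $T_h$.

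- Each variable $x_v$ has the slacks $Z\pm x_v$.
- In types H and S, each summand $e$ has a variable $t_e$, and a slack $t_e-\langle g_\pi,x\rangle$ for every greedy vector $g_\pi$ of $\delta_e$. A hinge counts as one summand on two variables. We set $T_h=\sum_et_e$.
- In type M, there is one variable $T_h=t_h$. The slacks are $t_h$ and, for each hinge, $t_h-c(x_u-x_v)$.
- In type C, each gate $\nu$ has a variable $t_\nu$, and $T_h$ is the output variable. An input gate has the slack $t_\nu-(x_u-x_v)$. Any other gate has a slack $t_\nu-L(t)$ for each of its linear combinations $L$. For every occurrence of a variable $t_\nu$ in these slacks, we also list one copy of the slack $t_\nu$.

On $\mathcal C=\{y:\sigma(y)\ge0\}$ we have $T_hy\ge N_h(x)$. For each $x$ in the box, equality is attainable for all $h$ at once. Hence

$$\Psi(y)=\tfrac12\|Ty\|_2^2-\langle s,x\rangle$$

has minimum OPT on $\mathcal C$, attained at a lift $y^*$ of $x^*$. Let $\Gamma=\Psi-\mathrm{OPT}$.

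Choose an integer $J=\Theta(\log n)$ such that $B=3nJ^2$ satisfies $J\ge2\log_2(4B)$. A point $\bar y$ with slacks $\bar\sigma>0$ is *$\Delta$-centered* if $\Gamma(\bar y)\le\Delta$ and

$$y^*\in\mathcal P:=\Big\{y\in\mathcal C:\ \sum_j\sigma_j(y)/\bar\sigma_j\le B\Big\}.$$

For $\kappa\ge1$ and $r\ge\bar\sigma/4$, a *local problem* at $\bar y$ asks for a point of $\mathcal P$ that maximizes, to additive error $n$,

$$\Phi_{\kappa,r}(y)=\sum_j\min\Big\{\frac{\sigma_j(y)}{r_j},\kappa\Big\}-\frac{20B}{\Delta}\Gamma(y).$$

The unknown constant OPT does not affect this task.

**Lemma 3.3.** *Given a $\Delta$-centered point $\bar y$, solving $J^2$ local problems at $\bar y$ yields a $\Delta/2$-centered point with slacks between $\bar\sigma/4$ and $B\bar\sigma$.*

**Lemma 3.4.** *Let $y^\circ$ be $\Delta_0$-centered, with $\|Ty^\circ\|_2^2\le12\Delta_0/\epsilon$. Suppose that $\Delta_0$ and the slacks of $y^\circ$ are moderate, and put $\Delta=\frac32\Delta_0$. In linear time one can find a $\Delta$-centered point $\bar y$ with*

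$$\sigma_j(y^\circ)\le\bar\sigma_j\le2\|\sigma(y^\circ)\|_\infty+\sqrt{\Delta_0}\quad\text{for all }j,$$

*at which each local problem can be solved with high probability in time $\tilde O(m\epsilon^{-\alpha})$.*

Together, the two lemmas multiply the gap bound by $3/4$. The exponent $1/2$ arises because the linear part of $\Psi$ at $\bar y$ is handled exactly, while near the optimum $Ty$ moves only by a $\sqrt\epsilon$ fraction of its norm.

## 4. A First-Order Method for Linear Programs of Small Mass

Consider variables $y_u$, with a ground variable $y_0=0$. A *term* is a linear form $a(y_u-y_v)$. A *representation* of a linear form writes it as a sum of terms, each with a positive *width*. The width of the representation is the sum of these widths. Its *mass* at $y$ is

$$\sum_{\text{terms}}\frac{|\text{value of the term at }y|}{\text{width of the term}}.$$

Adding representations adds their widths and their masses. Multiplying a form by $\beta\ne0$ and its widths by $|\beta|$ preserves the mass.

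**Theorem 4.1.** *Consider a program $\max\{\langle c,y\rangle:L_j(y)\le b_j\text{ for all }j\}$ in which each $L_j$ has a given representation of width at most $b_j$. Suppose that:*

1. *there are at most $R$ terms, and some optimal solution has total mass at most $R$;*
2. *the optimal value is at most $\Theta$;*
3. *the ratios $|a|/\text{width}$ have a moderate upper bound, and each variable occurs in a term $a(y_u-y_0)$ whose ratio is moderate.*

*Given $R$, $\Theta>0$ and $\gamma\in(0,1)$, with $R/\gamma$ moderate, one can find a feasible point within $\gamma\Theta$ of optimal, with high probability, in time $\tilde O(R/\gamma)$.*

Rows may be dense, and the objective contributes nothing to the mass.

### 4.1. Outline of the Proof of Theorem 4.1

Cut coordinates turn the mass bound into an $\ell_1$ bound. Binary trees then make all rows and columns sparse. The resulting program is solved by the following lemma.

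**Lemma 4.2.** *Let $A$ have entries in $[-1,1]$ and $O(1)$ non-zeros per row and column. Let $R\ge3$ bound both $\|b\|_1$ and the total number of rows and columns. Suppose that $v^*\ge0$ satisfies $Av^*\le b$, $\|v^*\|_1\le R$ and*

$$\langle c,v-v^*\rangle\le R\,\|(Av-b)_+\|_\infty\quad\text{for all real }v.\tag{2}$$

*Algorithm 1 runs in time $\tilde O(R/\gamma)$. With probability at least $1/2$, it returns $v$ with $Av\le b+\gamma\mathbf 1$ and $\langle c,v\rangle\ge\langle c,v^*\rangle-\gamma R$.*

**Algorithm 1.** Put $Q=R\ln(4R)$ and $\eta=1/(CQ)$ for a large constant $C$. Start from $X=0$, $z=\mathbf 1$, $t=0$. Throughout, $f=\exp(AX-tb)$ entrywise, and $\tilde f$ is a stored vector within a factor $e$ of $f$. Repeat the following round until $t\ge\gamma^{-1}\max\{\ln(8Q),3Q/R\}$, and then return $X/t$.

1. *Drift.* Set $X\leftarrow X+\eta z$ and $t\leftarrow t+\eta$.
2. *Sample.* Let $\ell_i=|c_i|+z_i+e\sum_j|A_{ji}|\tilde f_j$. Choose index $i$ with probability $\eta\ell_i$, and no index with the remaining probability.
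3. *Jump.* If $i$ was chosen, let $a=-(A^\top f-c)_i/\ell_i$. Set $X_i\leftarrow X_i+a$ and $z_i\leftarrow z_ie^a$.
4. Abort if $\|\tilde f\|_1+\|z\|_1>24Q$.

## 5. Conclusion and Open Problems

For the potentials of Corollary 3.2, poor connectivity is no obstacle to nearly-linear time. Several questions remain.

**Large submodular hyperedges.** Our dependence on the arity $k$ is $k^{O(k)}$. Can it be made polynomial?

**Acceleration.** Can the exponent $1/2$ be lowered, or attained for type C?

**Implementation.** We have not analyzed bit complexity, optimized the logarithmic factors or run experiments.

# Supplementary Material

## A. Notation and mathematical preliminaries

**Submodular functions.** We use the following standard facts (Bach, 2013). For an ordering $\pi$, the greedy vector $g_\pi$ lists the successive marginal values of a cut function $\delta$. Its entries sum to zero, and $g_\pi(S)\le\delta(S)$ for every $S$. Moreover,

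$$\bar\delta(x)=\int_{\mathbb R}\delta(\{v:x_v>\theta\})\,d\theta=\max_\pi\langle g_\pi,x\rangle,$$

and any ordering that sorts $x$ decreasingly attains the maximum. Minimizing a submodular function over auxiliary elements commutes with taking its Lovász extension.

Following Devanur et al. (2013), let $c_{uv}=\min\{\delta(S):u\in S,\ v\notin S\}$, attained at $S_{uv}$. Every non-trivial set $S$ equals $\bigcup_{u\in S}\bigcap_{v\notin S}S_{uv}$. Since $\delta$ is subadditive under both unions and intersections, $\delta(S)\le\sum_{u\in S,v\notin S}c_{uv}$. Integrating over level sets gives

$$\max_{u,v}c_{uv}(x_u-x_v)_+\le\bar\delta(x)\le\sum_{u,v}c_{uv}(x_u-x_v)_+.\tag{3}$$

By the max-flow min-cut theorem, every greedy vector can be written as

$$\langle g_\pi,x\rangle=\sum_{u,v}\phi_{uv}(x_u-x_v),\qquad0\le\phi_{uv}\le c_{uv}.\tag{4}$$

**Cut coordinates.** The next statement is Lemma 3.2 of Wice (2026). It is the dual form of the congestion approximators of Räcke et al. (2014), Peng (2016) and Li, Rao and Wang (2025).

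**Fact A.1.** *Let a connected undirected graph have size at most $Y$ and edge weights $\omega$ that are powers of two in $[1/Y,Y]$. There is $K=\log^{O(1)}Y$ such that, in time $K$ times the size of the graph, one can list vertex sets $S_i$ with each vertex in at most $K$ of them. With probability at least $1-Y^{-10}$, every vector $y$ is a constant vector plus some $\sum_iv_i\mathbf 1_{S_i}$ satisfying*

$$\sum_i|v_i|\,\omega(\partial S_i)\le K\sum_{\{u,u'\}}\omega_{uu'}|y_u-y_{u'}|.$$

**Ville's inequality.** A non-negative supermartingale that starts at a value at most $a$ exceeds $2a$ at some time with probability at most $1/2$.

## B. Deferred proofs

### B.1. Deferred proofs from Section 2

*Proof of Lemma 2.2.* The regularizer is of type H, since $x_v^2=(x_v-x_0)_+^2+(x_0-x_v)_+^2$. Hyperedge weights are absorbed into the coefficients.

(1) With auxiliary variables $p,q$, consider

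$$(p-q)_+^2+\frac2\epsilon\sum_{i\in h^+}(x_i-p)_+^2+\frac2\epsilon\sum_{j\in h^-}(q-x_j)_+^2.$$

Let $\rho=(\max_{h^+}x-\min_{h^-}x)_+$. Choosing $p$ and $q$ to be this maximum and minimum gives the value $\rho^2$. For the extreme indices $i,j$, we always have $\rho\le(x_i-p)_++(p-q)_++(q-x_j)_+$. By Cauchy–Schwarz, the value is therefore at least $\rho^2/(1+\epsilon)$. Up to scaling, $\mathcal U_\infty$ is the case $h^+=h^-=h$.

(2) Make the center $u$ an auxiliary variable. Then $\|W_h(x_h-u\mathbf 1)\|_\infty$ is a maximum of $2|h|$ hinges.

(3) A cut function of rank at most $k$ is a single summand. A gadget expresses $\delta_h$ as a directed graph cut minimized over auxiliary vertices. Thus $\bar\delta_h$ is a sum of hinges minimized over auxiliary variables.

(4) We use piecewise-linear approximation, as Veldt et al. (2021) do. Let $r=|h|$, and cover $[1,\lceil r/2\rceil]$ by dyadic intervals, truncating the last one. On the interval starting at $b$, concavity and non-negativity give $\varphi=\Theta(\varphi(b))$, with slopes of magnitude $O(\varphi(b)/b)$. Split this interval at $O(\epsilon^{-1/2})$ integers so that each piece either has length one, or has length at most $\sqrt\epsilon\,b$ and slope variation at most $\sqrt\epsilon\,\varphi(b)/b$. Linear interpolation then underestimates $\varphi$ with relative error $O(\epsilon)$. Treat the other half of the range symmetrically.

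The interpolant is a non-negative combination of the tents $\min\{(r-b)|S|,\ b(r-|S|)\}$, one for each breakpoint $b$. Each tent has Lovász extension

$$\min_u\ (r-b)\sum_i(x_i-u)_++b\sum_i(u-x_i)_+ .$$

We drop tents whose coefficient is below $\epsilon\max\varphi/r^4$. This costs a further relative error of at most $\epsilon$, because $\varphi(j)\ge\max\varphi/r$ for $0<j<r$. Rescaling $\epsilon$ by a constant finishes the proof. ∎

### B.2. Deferred proofs from Section 3

**Lemma B.1.** *There is a minimizer $x^*$ whose entries have an explicit moderate upper bound in absolute value. Moreover, $|\mathrm{OPT}|$ is moderate.*

*Proof.* Form an arc $(u,v)$ for each hinge, each input gate, and each pair with $c_{uv}>0$ in a summand. Let $\rho(x)$ be the maximum of $(x_u-x_v)_+$ over these arcs. By (3) and the depth bound, $F$ and $\rho^2$ agree up to an explicit moderate factor.

Suppose that two consecutive values of $x$, with $x_0$ included, differ by more than $\rho(x)$. Let $S$ be the set of vertices above this gap, and let $d=\mathbf 1_S-\mathbf 1_S(0)\mathbf 1$. No arc leaves $S$, so $F(d)=0$. Finiteness of OPT then gives $\langle s,d\rangle\le0$.

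Subtract a multiple of $d$ to close the gap. This changes no hinge or input gate, and by the integral formula it changes no $\bar\delta_e$. Hence the objective does not increase. Repeating this step, we may assume $\|x\|_\infty\le m\rho(x)$.

At points of non-positive objective we also have $F(x)\le\|s\|_1\|x\|_\infty$. These two inequalities bound $\|x\|_\infty$ by a moderate number. Compactness gives a minimizer and an upper bound on $|\mathrm{OPT}|$. Optimizing over multiples of $s$ gives a moderate lower bound. ∎

Since $\Psi$ is quadratic and $y^*$ minimizes it on $\mathcal C$, and since $F$ is 2-homogeneous,

$$\tfrac12\|T(y-y^*)\|_2^2\le\Gamma(y)\quad(y\in\mathcal C),\qquad\|Ty^*\|_2^2=2|\mathrm{OPT}|.\tag{5}$$

*Proof of Lemma 3.3.* Start with $r=\bar\sigma/4$, and put $\kappa_i=2^{i+1}J^2$. In stage $i=1,\dots,J$, repeat the following $J$ times: obtain a solution $\xi$ of the local problem for $(\kappa_i,r)$, and set

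$$r\leftarrow r+\frac3{4J^2}\sigma(\xi).$$

Return the convex combination $y'=\frac14\bar y+\frac3{4J^2}\sum\xi$. Its slack vector is the final $r$, which lies between $\bar\sigma/4$ and $B\bar\sigma$.

*The gap.* The sum in $\Phi_{\kappa,r}$ lies in $[0,4B]$ on $\mathcal P$. Since $\Phi_{\kappa,r}(y^*)\ge0$, each $\xi$ satisfies $(20B/\Delta)\Gamma(\xi)\le4B+n$. Thus $\Gamma(\xi)\le\Delta/4$, and convexity gives $\Gamma(y')\le\Delta/2$.

*Centering.* Let $r^i$ be the vector $r$ after stage $i$, and let $\beta_i=\max_{\mathcal P}\Phi_{\kappa_i,r^i}$. Then $\beta_0\le n\kappa_0=2nJ^2$. We claim that $\beta_i\le\beta_{i-1}+n$.

Fix a slack $j$. Let $\rho_1,\dots,\rho_J$ be the ratios $\sigma_j(\xi)/r_j$ in stage $i$, each taken just before its update. The $l$th update multiplies $r_j$ by at least $1+\rho_l/\kappa_i$, and $r_j$ grows by a factor at most $4B$ in total. Since $\min\{u,1\}\le\log_2(1+u)$ for $u\ge0$,

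$$\frac1J\sum_l\min\{\rho_l,\kappa_i\}\le\frac{\kappa_i\log_2(4B)}J\le\kappa_{i-1}.$$

Let $\bar\xi\in\mathcal P$ be the mean of the solutions in stage $i$. Because $r$ only increases, the left side is also at most $\sigma_j(\bar\xi)/r_j^{i-1}$.

Sum over $j$ and use convexity of $\Gamma$. The mean objective value attained in stage $i$ is then at most $\Phi_{\kappa_{i-1},r^{i-1}}(\bar\xi)\le\beta_{i-1}$. Each attained value is at least $\beta_i-n$, because $r\le r^i$ throughout the stage. This proves the claim, and so $\beta_J\le B$.

Finally, $\kappa_J\ge4B$, so the truncation is inactive on $\mathcal P$. Therefore

$$\sum_j\sigma_j(y^*)/\sigma_j(y')=\Phi_{\kappa_J,r^J}(y^*)\le B.\qquad∎$$

*Proof of Lemma 3.4.* We pad the slacks, construct representations of small mass, and apply Theorem 4.1.

**Step 1: padding.** In type M, replace $t_h$ by $\sqrt{t_h^2+\Delta_0m_h/(2m)}$. This raises $\Psi$ by at most $\Delta_0/4$ in total.

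In type C, let $d$ bound the height of the gates, with inputs at height one. Put $\theta=\epsilon/(100d)$, and multiply each variable at height $i$ by $(1+\theta)^i$. This raises $\Psi$ by at most $(e^{\epsilon/50}-1)\cdot6\Delta_0/\epsilon\le\Delta_0/4$.

Call the result $\bar y$. No slack decreases, so $\bar y$ is $\Delta$-centered. Type M slacks increase by at most $\sqrt{\Delta_0}$. The largest type C slack at most doubles, since every $t_\nu$ is itself a slack. This gives the stated bounds on $\bar\sigma$.

Write $a=T\bar y$, so that $\|a\|_2^2=O(\Delta/\epsilon)$. The padding ensures that

$$\bar\sigma_j\ge\frac{\Delta m_h}{6ma_h}\ \text{ for type M slacks of }N_h,\qquad\bar\sigma_j\ge\frac\theta2\bar t_\nu\ \text{ for slacks of gate }\nu.\tag{6}$$

**Step 2: representations.** A dot denotes the value at $y$ minus the value at $\bar y$. Call $y$ *admissible* if $y\in\mathcal P$ and $\Gamma(y)\le\Delta$. By the definition of $\mathcal P$, (5) and Cauchy–Schwarz, admissible points satisfy

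$$\sum_j\frac{|\dot\sigma_j|}{\bar\sigma_j}\le2B,\qquad\|\dot T\|_2\le3\sqrt\Delta,\qquad\sum_h\sqrt{m_h}\,|\dot T_h|\le3\sqrt{m\Delta}.\tag{7}$$

We will represent each $\dot\sigma_j$ with width at most $\bar\sigma_j$, and each $\dot T_h$ with a width $\vartheta_h$ such that

$$\vartheta_h^2\ge\Delta/m,\qquad\sum_h\vartheta_h^2=O(\Delta).\tag{8}$$

There will be $O(m)$ terms, of total mass $\tilde O(m\epsilon^{-\alpha})$ at every admissible point.

*Single variables.* Each box slack, and each slack $t_h$ or $t_\nu$, is one term of width $\bar\sigma_j$. In types M and C, $\dot T_h$ is one term of width $\sqrt{\Delta/m}$. By (7), these terms have total mass $O(B)$.

*Hinge slacks in types M and C.* Give both terms of $t-c(x_u-x_v)$ the width $\bar\sigma_j/2$. The mass is at most $(4|\dot t|+2|\dot\sigma_j|)/\bar\sigma_j$, and the second parts sum to $O(B)$. By (6), the first parts in type M sum to at most

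$$\frac{24m}\Delta\sum_ha_h|\dot T_h|\le\frac{24m}\Delta\|a\|_2\|\dot T\|_2=O(m/\sqrt\epsilon).$$

In type C they sum to $O(B/\theta)$, by (6) and (7).

*Other circuit slacks.* The terms of $t_\nu-L(t)$ have absolute values summing to at most $2\bar t_\nu$ at $\bar y$. Give each term a width of $\theta/4$ times its absolute value at $\bar y$. By (6), the total width is at most $\bar\sigma_j$. An occurrence of $t_{\nu'}$ has mass $4|\dot t_{\nu'}|/(\theta\bar t_{\nu'})$. Each occurrence has its own copy of the slack $t_{\nu'}$, so (7) bounds the total mass by $O(B/\theta)=\tilde O(m/\epsilon)$.

*Slacks in types H and S.* For a summand $e$, let $\pi_0$ sort $\bar x$ decreasingly. Replace the coordinate $t_e$ by

$$\tau_e=t_e-\langle g_{\pi_0},x\rangle.$$

Any ordering $\pi$ reaches $\pi_0$ by fewer than $k^2$ swaps of adjacent inverted pairs. Suppose that one such swap moves $v$ ahead of $u$, so that $\bar x_v\ge\bar x_u$. By submodularity, the old slack minus the new slack is a single term $\beta(x_v-x_u)$ with $\beta\ge0$. In particular, the slacks at $\bar y$ do not increase along the sequence.

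Telescoping writes the slack of $\pi$ as $\tau_e$ plus these terms. Give each term the width $\bar\sigma_\pi/k^2$. Each term is a slack, or a difference of two slacks, whose values at $\bar y$ are at most $\bar\sigma_\pi$. The mass is therefore $O\big(\sum_{\pi'}|\dot\sigma_{\pi'}|/\bar\sigma_{\pi'}\big)$. As $k$ is constant, the total over all $e$ and $\pi$ is $O(B)$.

*The forms $T_h$ in types H and S.* We have $\sum_e\bar\tau_e=a_h-N_h(\bar x)$ and $0\le N_h(\bar x)\le a_h$. Hence

$$\sum_h\Big(\sum_e\bar\tau_e\Big)^2\le\sum_h\big(a_h^2-N_h(\bar x)^2\big)\le2\Gamma(\bar y)\le2\Delta.\tag{9}$$

In type H, $T_h$ is $\tau_e$ plus at most one further term, and that term equals $T_h-\tau_e$. Give each term the width $\bar\tau_e+\sqrt{\Delta/m}$. The mass is at most $2|\dot\tau_e|/\bar\tau_e+|\dot T_h|\sqrt{m/\Delta}$. By (7), these masses sum to $O(B)$.

In type S, use (4) to write $t_e=\tau_e+\sum_{u,v}\phi_{uv}(x_u-x_v)$. At every point of $\mathcal C$, inequality (3) gives

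$$\sum_{u,v}\phi_{uv}|x_u-x_v|=2\sum_{u,v}\phi_{uv}(x_u-x_v)_+-(t_e-\tau_e)\le2k^2t_e+\tau_e.$$

Applying this at $y$ and at $\bar y$ shows that the terms of $\dot t_e$ have total absolute value $O(t_e+\bar t_e+\tau_e+\bar\tau_e)$. Give each of them the width

$$\bar\tau_e+\zeta_h/m_h,\qquad\text{where }\zeta_h=\sqrt\epsilon\,a_h+\sqrt{\Delta m_h/m}.$$

Since $\sum_e(t_e+\bar t_e)\le2a_h+|\dot T_h|$, the mass of $\dot T_h$ is

$$O\Big(\sum_e\Big(1+\frac{\tau_e}{\bar\tau_e}\Big)+\frac{m_h}{\sqrt\epsilon}+\sqrt{\frac{m\,m_h}\Delta}\,|\dot T_h|\Big).$$

By (7), these masses sum to $O(B+m/\sqrt\epsilon)$. Condition (8) follows from (9) and $\epsilon\|a\|_2^2=O(\Delta)$.

**Step 3: the linear program.** Put $\Lambda=20B/\Delta$ and $\chi=1/(25J)$. Let $\mathcal G$ consist of $0$ and all numbers $\pm\chi\sqrt{\Delta/m}\,(1+\chi)^i$, $i\ge0$, of magnitude at most $3\sqrt\Delta$. Then $|\mathcal G|=\tilde O(1)$. Every $u$ with $|u|\le3\sqrt\Delta$ is within $\chi\max\{|u|,\sqrt{\Delta/m}\}$ of $\mathcal G$, so

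$$0\le\tfrac12u^2-\max_{\beta\in\mathcal G}\big(\beta u-\tfrac12\beta^2\big)\le\tfrac12\chi^2(u^2+\Delta/m).\tag{10}$$

Use the variables $\dot y$, in the coordinates of Step 2, together with new variables $p_j$ and $q_h$. Maximize

$$\sum_j(p_j-1)-\Lambda\Big(\Gamma(\bar y)+\langle\nabla\Psi(\bar y),\dot y\rangle+\sum_h(q_h+\vartheta_h^2)\Big)$$

subject to

$$-\dot\sigma_j\le\bar\sigma_j,\qquad\sum_j\dot\sigma_j/\bar\sigma_j\le B-n,\qquad\pm\dot T_h\le3\sqrt\Delta,$$

$$p_j\le\kappa+1,\qquad p_j-\dot\sigma_j/r_j\le1+\bar\sigma_j/r_j,$$

$$\beta\dot T_h-q_h\le\tfrac12\beta^2+\vartheta_h^2\qquad(\beta\in\mathcal G).$$

*Accuracy.* The first two families of constraints say that $y\in\mathcal P$. Write $\Phi=\Phi_{\kappa,r}$, and let $\tilde\Phi(y)$ be the objective at the best choice of $p,q$. By (5), $\frac12\|\dot T\|_2^2\le2\Gamma(y)+2\Delta$. Thus (10) gives, for feasible $y$,

$$\Phi(y)\le\tilde\Phi(y)\le\Phi(y)+\Lambda\chi^2\big(2\Gamma(y)+3\Delta\big).$$

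Suppose that $\tilde\Phi(y)\ge-n$. Since $\Phi\le4B-\Lambda\Gamma$, we obtain $(1-2\chi^2)\Gamma(y)\le(\frac14+3\chi^2)\Delta$. So $y$ is admissible, and

$$\tilde\Phi(y)-\Phi(y)\le100\chi^2B\le n/2.$$

A maximizer of $\Phi$ on $\mathcal P$ has $\Phi\ge0$. It is therefore admissible, and it is feasible by (7). The optimal value of the program is thus at least $\max_{\mathcal P}\Phi\ge0$. It follows that its optimal solutions are admissible, and that solving it to additive error $n/2$ solves the local problem.

*Widths.* Use the representations of Step 2. Give $p_j$ the width $1$ and $q_h$ the width $\vartheta_h^2/2$. In the rows $\pm\dot T_h\le3\sqrt\Delta$, shrink the widths by a constant factor, as (8) permits. Every row then has width at most its right side. For the dense row this is $n\le B-n$. For the last family it is $|\beta|\vartheta_h+\frac12\vartheta_h^2\le\frac12\beta^2+\vartheta_h^2$.

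*Mass.* At an optimal solution, $\sum_j|p_j|\le n+4B$. Also $|q_h|\le\vartheta_h^2+\frac12\dot T_h^2$, so $\sum_h|q_h|/\vartheta_h^2=O(m)$ by (7) and (8). Each representation is used $\tilde O(1)$ times. Hence the total mass is $\tilde O(m\epsilon^{-\alpha})$.

*Running time.* The optimal value is at most $4B+n$, and by (8) the objective at the origin is $-O(B)$. After removing the constant term of the objective, we may take $\Theta=O(B)$. Every variable occurs alone in some term with a moderate ratio, and all ratios have a moderate upper bound. Theorem 4.1, applied with $\gamma=n/(2\Theta)=\Omega(J^{-2})$, completes the proof. ∎

*Proof of Theorem 3.1.* Start with $x=0$, and set every $t_e$, $t_h$ and input-gate variable to $1$. Set each remaining gate variable to twice its largest linear combination. All slacks are then positive and moderate. By Lemma B.1, multiplying $t$ by a sufficiently large moderate number makes $\sigma_j(y^*)/\sigma_j(y)\le2$ for every $j$. The resulting point is $\Delta_0$-centered for a known moderate $\Delta_0$.

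Given a $\Delta_0$-centered point $y$, stop if $\Delta_0\le-\epsilon\Psi(y)$. In that case,

$$F(x)-\langle s,x\rangle\le\Psi(y)\le\mathrm{OPT}+\Delta_0\le\mathrm{OPT}+\epsilon|\mathrm{OPT}|.$$

Otherwise $\Delta_0>\epsilon(|\mathrm{OPT}|-\Delta_0)$, so $|\mathrm{OPT}|\le2\Delta_0/\epsilon$. Then (5) gives

$$\|Ty\|_2^2\le4|\mathrm{OPT}|+4\Delta_0\le12\Delta_0/\epsilon.$$

Lemmas 3.4 and 3.3 now produce a $\frac34\Delta_0$-centered point, and we repeat.

Since $|\mathrm{OPT}|$ is moderate, the process stops after $\tilde O(1)$ phases. The slack bounds in the two lemmas keep all slacks moderate over this many phases. There are $\tilde O(1)$ local problems in total, and a union bound over them finishes the proof. ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 to the potential from Lemma 2.2, and call its output $x$. The optimal value for that potential is at most the value OPT of (1). By homogeneity, $x/(1+\epsilon)$ has value at most $\frac{1-\epsilon}{1+\epsilon}\mathrm{OPT}$ in (1). It is therefore a $2\epsilon$-approximate solution, and we halve $\epsilon$. ∎

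### B.3. Deferred proofs from Section 4

*Proof of Lemma 4.2.* Taking $v=v^*+\mathrm{sign}(c)$ in (2) shows that $\|c\|_1=O(R)$. Before an abort, each round starts with $\|f\|_1+\|z\|_1=O(Q)$. For large $C$, the drift therefore changes $\ln f$ by at most $1$ in $\ell_1$, and afterwards $\eta\sum_i\ell_i\le1$. So the sampling step is well defined.

*The potential.* With the convention $0\ln0=0$, set

$$\Omega=\|f\|_1-\langle c,X-tv^*\rangle+\sum_i\Big(z_i-v_i^*+v_i^*\ln\frac{v_i^*}{z_i}\Big).$$

Initially $\Omega\le R+R\ln R\le Q$. The last sum is non-negative, and it is at least $\frac12\|z\|_1-R\ln2$. Applying (2) to $X/t$ gives

$$\langle c,X-tv^*\rangle\le R\ln(1+\|f\|_1)\le\tfrac12\|f\|_1+R\ln(2R),$$

which also holds at $t=0$. Therefore

$$\Omega+Q\ge\tfrac12\big(\|f\|_1+\|z\|_1\big)\ge0.\tag{11}$$

*One round.* Let $f$ and $g=A^\top f-c$ be evaluated after the drift. By convexity of the exponential and $Av^*\le b$, the drift increases $\Omega$ by at most

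$$\eta\langle f,Az-b\rangle-\eta\langle c,z-v^*\rangle\le\eta\langle g,z-v^*\rangle.$$

A jump at $i$ has $a=-g_i/\ell_i\in[-1,1]$. On this interval $e^u\le1+u+u^2$, so the jump increases $\Omega$ by at most

$$ag_i+a(z_i-v_i^*)+a^2\Big(z_i+\sum_jA_{ji}^2f_j\Big)\le ag_i+a(z_i-v_i^*)+a^2\ell_i=a(z_i-v_i^*).$$

Index $i$ has probability $\eta\ell_i$. The expected increase from the jump is thus at most $-\eta\langle g,z-v^*\rangle$, which cancels the bound for the drift. Hence $\Omega+Q$, observed at the ends of rounds and stopped at an abort, is a non-negative supermartingale.

*The output.* By Ville's inequality, $\Omega\le3Q$ at all these times with probability at least $1/2$. On this event, (11) gives $\|f\|_1+\|z\|_1\le8Q$, so no abort occurs. At termination,

$$AX-tb\le\ln(8Q)\,\mathbf 1,\qquad\langle c,tv^*-X\rangle\le\Omega\le3Q.$$

Dividing by $t$ gives both guarantees.

*Running time.* There are $\tilde O(R/\gamma)$ rounds. Between its own jumps, $X_i$ is an affine function of $t$, which we store implicitly. By sparsity, any $f_j$ or $g_i$ can then be evaluated in constant time.

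We reset $\tilde f_j=f_j$ whenever their logarithms differ by more than $1$. Between jumps of the variables in row $j$, the function $\ln f_j$ is affine in $t$. Its next reset can therefore be computed in advance and kept in a priority queue, and a jump changes only $O(1)$ entries of this queue. Each round moves $\ln f$ by $O(1)$ in $\ell_1$, so there are $O(1)$ resets per round on average. Each reset or jump changes $O(1)$ of the weights $\ell_i$, which we keep in a binary sampling tree. A round therefore costs $O(\log R)$ amortized time. ∎

*Proof of Theorem 4.1.* **Cut coordinates.** Choose a moderate $Z'$ such that each variable has a ground term of ratio at least $1/Z'$. Form a graph with one edge per term. Its weight is the larger of the term's ratio and $1/(RZ')$, rounded up to a power of two. The graph is connected through the ground vertex.

At the given optimal solution, $\sum_u|y_u|/Z'\le R$. The lower cutoff on the weights therefore adds at most $1$ per edge to the weighted variation $\sum\omega_{uu'}|y_u-y_{u'}|$. After rounding, this variation is at most $4R$.

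Apply Fact A.1, discard trivial sets, and substitute

$$y=\sum_iv_i\big(\mathbf 1_{S_i}-\mathbf 1_{S_i}(0)\mathbf 1\big).$$

A term with coefficient $a$ and width $w$ becomes at most $2K$ monomials $\pm av_i$. Give each of them the width $w/(2K)$. Discard empty rows, and enlarge the widths in each remaining row $j$ until they sum to $b_j$. That row now reads

$$\sum_{l\in j}\pi_l\,\mu_l\,v_{i(l)}\le1.\tag{12}$$

Here $l$ ranges over the monomials of the row, $\mu_l$ is the coefficient divided by the width, and the numbers $\pi_l=\text{width}/b_j$ sum to one.

By Fact A.1, some optimal solution satisfies $\sum_l|\mu_lv_{i(l)}|\le8K^2R$, where the sum is over all rows. Rescale the variables so that $\sum_{l:i(l)=i}|\mu_l|=1$ for each $i$. That solution then has $\|v\|_1\le8K^2R$.

**Sparse rows and columns.** For each variable $v_i$, build a balanced binary tree on its monomials. A node with leaf set $I$ gets a variable whose intended value is $\big(\sum_{l\in I}|\mu_l|\big)v_i$. The root is $v_i$ itself. We require each child to equal the appropriate multiple of its parent, and this multiple lies in $[0,1]$.

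For each row, build another balanced binary tree on its monomials. A node gets a variable whose intended value is the $\pi$-weighted mean of $\mu_lv_{i(l)}$ over its leaves. We require each leaf to equal the corresponding column-tree leaf times the sign of $\mu_l$. We require each inner node to equal the appropriate convex combination of its children, and the root to be at most $1$.

Write each equation as two inequalities and each variable as a difference of two variables. The resulting system has entries in $[-1,1]$ and $O(1)$ non-zeros per row and column. Across all trees of one kind, the intended values at any one depth have $\ell_1$ norm at most $\|v\|_1$. The optimal solution therefore extends to a non-negative solution $v^*$ of the new system. Its norm $\|v^*\|_1$, the dimensions of the system, and the $\ell_1$ norm of the right side are all bounded by a known $R'=\tilde O(R)$.

**Sensitivity.** Suppose that a real vector violates each new inequality by at most $\rho$. Multiples in $[0,1]$ and convex combinations do not amplify errors, so each tree level adds at most $\rho$ to the error. The left sides of (12) are therefore at most $1+L\rho$, for some $L=\tilde O(1)$.

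If $y$ is the corresponding original point, then $y/(1+L\rho)$ is feasible. Writing $\mathrm{opt}\in[0,\Theta]$ for the optimal value, we get

$$\langle c,y\rangle\le(1+L\rho)\,\mathrm{opt}\le\mathrm{opt}+L\rho\Theta.$$

After multiplying the objective by $R'/(L\Theta)$, this is hypothesis (2) with parameter $R'$.

Run Algorithm 1 with accuracy $\gamma/(2L)$. With probability at least $1/2$, it yields a point $y$ with $\langle c,y\rangle\ge\mathrm{opt}-\gamma\Theta/2$ such that $y/(1+\gamma/2)$ is feasible. This feasible point has value at least $\mathrm{opt}-\gamma\Theta$. Repeating $\tilde O(1)$ times and keeping the best feasible output gives the result with high probability. ∎
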